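\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}_{gen}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Stability and Generalization Bounds for\\ Variational Inference with Random Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a bounded loss, the exact Gibbs posterior at inverse temperature $\beta$ has stability and generalization error $O(\beta/n)$. For Gaussian variational inference (VI) with a non-convex loss, the known bounds either have the slower PAC-Bayes rate $\sqrt{\beta/n}$ or are tied to one optimizer and grow with training time. We determine the worst-case rates of Gaussian VI up to logarithmic factors. With a deterministic prior, VI is unstable at every sample size, and the PAC-Bayes rate is tight. A simple data-independent randomization of the prior gives stability $O(\beta^2/n)$ and generalization error $O(\min\{\beta^2/n,(\beta/n)^{2/3}\})$. This holds for every bounded measurable loss in every dimension, and no randomization with variances of constant order does better. The bounds depend on the optimizer only through the objective value it reaches. They extend to diagonal Gaussians with learned variances and parameters in a bounded range, at a polylogarithmic cost. The proof uses Talagrand's transport inequality to show that, under a random prior, a choice among near-optimal posteriors carries little information.
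\end{abstract}

\section{Introduction}

Variational inference replaces an intractable posterior by the best member of a simple family, usually a family of Gaussians. The exact Gibbs posterior has a strong robustness property. If the loss is bounded, replacing one of $n$ examples moves it by $O(\beta/n)$ in total variation, however complicated the loss is. How much of this property survives the approximation?

Two kinds of answer are available. PAC-Bayes analysis bounds the generalization error of VI by $O(\sqrt{\beta/n})$, but does not give stability. Wei and Khardon (2025) bound the expected difference between the parameters that stochastic gradient descent (SGD) learns on neighboring datasets. Their bound has a factor $1/n$, but it accumulates over the training steps and contains a product of expansion rates. They point to the growth with training time and the restriction to SGD as limitations. This leaves open whether VI itself is stable, or only a sufficiently short run of SGD.

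We show that the answer depends on whether the prior is random. In place of $\N(0,I)$, draw $s$ uniformly from $[1/2,1]$, draw $\mu\sim\N(0,(1-s)I)$, and run VI with the prior $\N(\mu,sI)$. On average this is the original prior. The table gives the worst-case rates over losses in $[0,1]$, for $\beta$ between a large constant and $n$. The last two rows are sharp up to powers of $\log\beta$.

\begin{center}
\begin{tabular}{lcc}
\hline
 & Stability in total variation & Generalization error\\
\hline
Exact Gibbs posterior (known) & $O(\beta/n)$ & $O(\beta/n)$\\
Gaussian VI, deterministic prior & $1$ & $(\beta/n)^{1/2}$\\
Gaussian VI, random prior & $\min\{1,\beta^2/n\}$ & $\min\{\beta^2/n,(\beta/n)^{2/3}\}$\\
\hline
\end{tabular}
\end{center}

The upper bounds need no convexity or smoothness, and contain neither the number of steps nor an expansion rate. They also tolerate inexact optimization. When $\beta=o(n)$, any optimizer whose error in the per-example objective tends to zero improves on the rate $\sqrt{\beta/n}$.

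Our contributions are thus dimension-free upper bounds when the posterior mean is learned (Theorems~\ref{thm:stab} and~\ref{thm:gen}), an extension to learned variances (Theorem~\ref{thm:var}), and lower bounds showing that both the randomization and the exponents are necessary (Theorem~\ref{thm:lower}).

\section{Related Work}

Alquier et al.\ (2016) analyzed variational approximations of Gibbs posteriors through PAC-Bayes bounds. For the exact Gibbs posterior, localization (Catoni, 2007) and mutual information (Xu and Raginsky, 2017) give sharper results, including the rate $\beta/n$. These arguments use the explicit form of that posterior. Ch\'erief-Abdellatif et al.\ (2019) asked whether VI preserves the guarantees of exact inference, and obtained online guarantees for convex objectives. For general bounded losses, we know of no earlier bound for the Gaussian variational optimum that improves on $\sqrt{\beta/n}$. Centering the prior at the random initialization is already common in numerical PAC-Bayes bounds (Dziugaite and Roy, 2017; Pitas, 2020), where its purpose is to reduce the KL term.

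A second line of work derives generalization from stability (Bousquet and Elisseeff, 2002) by following the training trajectory. It covers SGD (Hardt et al., 2016), Langevin algorithms (Li et al., 2020; Banerjee et al., 2022), and, closest to our question, VI trained by SGD (Wei and Khardon, 2025). For Langevin dynamics, Harel et al.\ (2025) give a bound that is independent of training time, at the rate $\sqrt{\beta/n}$.

Stabilizing a minimizer by a random linear term is the idea behind follow-the-perturbed-leader (Kalai and Vempala, 2005) and objective perturbation (Chaudhuri et al., 2011). A random prior mean is such a term. Agarwal et al.\ (2019) and Suggala and Netrapalli (2020) showed that the idea works for non-convex Lipschitz losses on bounded domains, with stability bounds polynomial in the dimension; see also Charikar et al.\ (2026). We remove the dimension by trading variance between the perturbation and the posterior.

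Our decomposition of the prior is the Gaussian case of stochastic localization (Eldan, 2013). Stopping it at a random time, so that a bounded quantity telescopes, is borrowed from pinning arguments (Montanari, 2008; Eldan, 2020). Lemma~\ref{lem:couple} is a rearrangement of the inequality of Talagrand (1996), and is related to the comparison of Gaussian coding redundancy with Gaussian width in Mourtada (2023). The new step is Lemma~\ref{lem:info}, which uses these tools to bound the information in an arbitrary near-minimizer.

\section{Preliminaries}

Let $\loss(w,z)\in[0,1]$ be a measurable loss of a parameter $w\in\R^d$ on an example $z$. For a distribution $Q$ on $\R^d$, write $\loss(Q,S)$ and $\loss(Q,\D)$ for its expected loss on a dataset $S=(z_1,\dots,z_n)$ and on the data distribution $\D$. Two datasets are \emph{neighbors} if they differ in one example. Throughout, $1\le\beta\le n$, norms are Euclidean unless marked otherwise, and $c,C$ denote positive absolute constants.

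Given a prior $P$, VI minimizes
\[
F_S(Q)=\beta\,\loss(Q,S)+\kl(Q\Vert P)
\]
over a variational family. For the log loss and $\beta=n$, this is the negative evidence lower bound (ELBO). For any $L:\R^d\to[0,1]$ we likewise write $F_L(Q)=\beta\,\E_QL+\kl(Q\Vert P)$, and we write $F_\D$ when $L$ is the population loss. Minima are taken over the variational family. They exist in the families below by continuity and coercivity.

The prior may be random, but is independent of the data. A \emph{solver} maps $S$, $P$ and independent internal randomness $\epsilon$ to a member $Q_S$ of the family. Its generalization error is
\[
\err=\E\,[\loss(Q_S,\D)-\loss(Q_S,S)],
\]
where the expectation is over $S\sim\D^n$, $P$ and $\epsilon$.

\begin{definition}
For $0\le\delta\le\beta$, a solver is \emph{$\delta$-accurate} if $\E_{P,\epsilon}[F_S(Q_S)-\min F_S]\le\delta$ for every $S$. It is \emph{exact} if $\delta=0$.
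\end{definition}

Returning the prior is $\beta$-accurate, so the restriction $\delta\le\beta$ is natural. The error in the per-example objective $F_S/\beta$ is $\delta/\beta$.

We use three standard facts. First, the replace-one argument of Bousquet and Elisseeff (2002) gives
\begin{equation}\label{eq:replace}
|\err|\le\sup_{S,\bar S\text{ neighbors}}\E\,\tv(Q_S,Q_{\bar S}).
\end{equation}
Second, if $W$ is computed from $S\sim\D^n$, then for any loss in $[0,1]$ (Xu and Raginsky, 2017),
\begin{equation}\label{eq:xr}
\big|\E[\loss(W,\D)-\loss(W,S)]\big|\le\sqrt{I(S;W)/(2n)},
\end{equation}
where $I(\cdot\,;\cdot)$ is mutual information in nats. Third, every distribution $\nu$ on Euclidean space satisfies (Talagrand, 1996)
\begin{equation}\label{eq:t2}
W_2^2\big(\nu,\N(0,\rho^2I)\big)\le2\rho^2\,\kl\big(\nu\Vert\N(0,\rho^2I)\big),
\end{equation}
where $W_2$ is the Wasserstein-2 distance.

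For a random vector $V$ and an independent standard Gaussian $Z$, we abbreviate
\[
I_\rho(V)=I(V;V+\rho Z).
\]
We write $I_\rho(V\mid P)$ for this quantity under the conditional law given $P$. It is a function of $P$.

\section{Generalization Bounds through a Random Prior}

\begin{definition}[Split prior]
Draw $s$ uniformly from $[1/2,1]$ and then $\mu\sim\N(0,(1-s)I)$. The prior is $P=\N(\mu,sI)$, and the variational family is $\{\N(m,sI):m\in\R^d\}$.
\end{definition}

We work in this setting until Section~\ref{sec:var}, and identify a posterior with its mean $m$. Other Gaussian base priors reduce to $\N(0,I)$ by an affine change of variables. The bounds involve the optimal objective of ordinary VI with the unsplit prior,
\[
F^*_L=\min_m\Big\{\beta\,\E_{\N(m,I)}L+\tfrac12\|m\|^2\Big\}\le\beta .
\]
We define $F^*_S$ and $F^*_\D$ accordingly. Splitting the prior costs at most a factor of two in the KL term.

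\begin{lemma}\label{lem:cost}
For every $L$ and every $v\in\R^d$,
\[
\E\min F_L\le\beta\,\E_{\N(v,I)}L+2\,\kl\big(\N(v,I)\Vert\N(0,I)\big).
\]
In particular, $\E\min F_L\le2F^*_L$.
\end{lemma}
\begin{proof}
The posterior $\N(\mu+v,sI)$ averages over $\mu$ to $\N(v,I)$. Its KL divergence from $P$ is $\|v\|^2/(2s)\le\|v\|^2$.
\end{proof}

\subsection{Near-Optimal Posteriors Carry Little Information}

Suppose that many distinguishable posteriors are nearly optimal. Move a small amount of variance from the posterior into the random center of the prior. The loss of each posterior is preserved on average, but the optimizer can now choose the one that best fits the new center. The optimal value therefore drops. Since that value lies in $[0,\beta]$, it cannot drop quickly for most $s$. The next two lemmas quantify this argument.

\begin{lemma}\label{lem:couple}
Let $V$ have a finite second moment, let $Z$ be an independent standard Gaussian, and let $\rho>0$. There is a standard Gaussian $\xi$, coupled with $(V,Z)$, such that
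\[
\E\|V+\rho(Z-\xi)\|^2\le\E\|V\|^2-2\rho^2I_\rho(V).
\]
\end{lemma}
\begin{proof}
Let $\nu$ be the law of $V+\rho Z$. The chain rule for KL divergence gives
\[
\frac{\E\|V\|^2}{2\rho^2}
=\E\,\kl\big(\N(V,\rho^2I)\Vert\N(0,\rho^2I)\big)
=I_\rho(V)+\kl\big(\nu\Vert\N(0,\rho^2I)\big).
\]
Couple $\rho\xi$ optimally with $V+\rho Z$ and apply \eqref{eq:t2}.
\end{proof}

\begin{lemma}[Information bound]\label{lem:info}
Fix $L:\R^d\to[0,1]$. Let $m$ be any random vector, jointly distributed with the split prior $P$, for which $\Delta=\E[F_L(m)-\min F_L]$ is finite. Let $0<a\le1/2$, and let $\rho\ge a$ be any measurable function of $P$. Then
\[
\E\big[\rho\,I_\rho(m\mid P)\big]\le\frac\Delta a+2aF^*_L .
\]
\end{lemma}
\begin{proof}
For $0<s\le1$ define
\[
f_s(m)=\E_{\N(m,sI)}L,\qquad
\varphi_s(\mu)=\min_m\Big\{s\beta f_s(m)+\tfrac12\|m-\mu\|^2\Big\},
\]
and let $U(s)$ be the mean of $\varphi_s(\mu)$ over $\mu\sim\N(0,(1-s)I)$. Thus $\varphi_s(\mu)=s\min F_L$ and $U(1)=F^*_L$. For a standard Gaussian $Z$ and $0<h<s$,
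\begin{equation}\label{eq:heat}
\E f_{s-h}(m+\sqrt hZ)=f_s(m).
\end{equation}
Shifting both $\mu$ and its minimizer by $\sqrt hZ$ shows that $U(s-h)\le U(s)$. Hence $0\le U\le F^*_L$.

Now condition on $P=\N(\mu,sI)$, and let $\Delta(P)$ be the conditional mean of $F_L(m)-\min F_L$. Apply Lemma~\ref{lem:couple} to $V=m-\mu$. We have
\[
V+a(Z-\xi)=\Big(1-\frac a\rho\Big)V+\frac a\rho\big(V+\rho(Z-\xi)\big),
\]
so convexity of the squared norm gives
\[
\E\|V+a(Z-\xi)\|^2\le\E\|V\|^2-2a\rho\,I_\rho(m\mid P).
\]
Use $m+aZ$ as a candidate in the problem with center $\mu+a\xi$ and variance $s-a^2$. Since $Z$ is independent of $m$, equation \eqref{eq:heat} applies, and
\begin{align*}
\E\,\varphi_{s-a^2}(\mu+a\xi)
&\le s\beta\,\E f_{s-a^2}(m+aZ)+\tfrac12\E\|V+a(Z-\xi)\|^2\\
&\le s\beta\,\E f_s(m)+\tfrac12\E\|V\|^2-a\rho\,I_\rho(m\mid P)\\
&=\varphi_s(\mu)+s\Delta(P)-a\rho\,I_\rho(m\mid P).
\end{align*}
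The left side depends only on the marginal law of $\xi$, which is standard Gaussian. Its average over $\mu$ is therefore $U(s-a^2)$. Averaging also over $s$,
\[
a\,\E\big[\rho\,I_\rho(m\mid P)\big]
\le\Delta+2\int_{1/2}^1\big(U(s)-U(s-a^2)\big)\,ds
\le\Delta+2\int_{1-a^2}^1U(s)\,ds
\le\Delta+2a^2F^*_L.\qedhere
\]
\end{proof}

\subsection{Bounds on Parameter Differences and Generalization Error}

We apply Lemma~\ref{lem:info} twice. In the first application, $m$ is a random choice between the outputs on two neighboring datasets.

\begin{theorem}[Stability]\label{thm:stab}
Let $m_S$ and $m_{\bar S}$ be the outputs of a $\delta$-accurate solver on neighbors $S,\bar S$, with the same split prior. Then
\[
\E\,\tv(Q_S,Q_{\bar S})\le\E\|m_S-m_{\bar S}\|
\le C\Big(\frac\beta n(1+F^*_S)+\sqrt{\delta(1+F^*_S)}\Big).
\]
\end{theorem}
\begin{proof}
Put $r=\|m_S-m_{\bar S}\|$ and $\Phi=1+F^*_S$. Pinsker's inequality gives $\tv(Q_S,Q_{\bar S})\le r/(2\sqrt s)\le r$. Since $\|m-\mu\|^2\le2F_S(m)$ and $F^*_{\bar S}\le\Phi$, Lemma~\ref{lem:cost} gives the crude bound
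\begin{equation}\label{eq:crude}
\E r\le2\sqrt{4\Phi+2\delta}.
\end{equation}

Let $L$ be the average of the two empirical losses, so that $F_L=(F_S+F_{\bar S})/2$ and $F^*_L\le\Phi$. Let $m$ be $m_S$ or $m_{\bar S}$ according to a fair coin. The difference $H=F_{\bar S}-F_S$ is the posterior mean of a function with values in $[-\beta/n,\beta/n]$. Hence $|H(m_S)-H(m_{\bar S})|\le2\beta r/n$. The average of $F_L(m)$ over the coin is
\[
\tfrac12\big(F_S(m_S)+F_{\bar S}(m_{\bar S})\big)+\tfrac14\big(H(m_S)-H(m_{\bar S})\big),
\]
while $\min F_L\ge\frac12(\min F_S+\min F_{\bar S})$. The excess $\Delta$ of $m$ therefore satisfies
\begin{equation}\label{eq:coin}
\Delta\le\delta+\frac\beta{2n}\E r .
\end{equation}

Fix the internal randomness of both runs, and take $\rho=\max\{r/2,a\}$. If $r\ge2a$, rounding $m+\rho Z$ to the nearer of the two means recovers the coin with error probability $\Pr(\N(0,1)>1)<0.16$. Fano's inequality then gives $I_\rho(m\mid P)\ge1/4$. In all cases,
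\begin{equation}\label{eq:fano}
\rho\,I_\rho(m\mid P)\ge(r-2a)/8 .
\end{equation}
Apply Lemma~\ref{lem:info}, average over the internal randomness, and use \eqref{eq:coin}:
\[
\E r\le2a+16a\Phi+\frac{8\delta}a+\frac{4\beta}{na}\E r .
\]
Choose $a=8\beta/n+\sqrt{\delta/\Phi}$. If $a\le1/2$, the last term is at most $\E r/2$, and we obtain $\E r\le Ca\Phi$. If $a>1/2$, the same bound follows from \eqref{eq:crude}.
\end{proof}

This is informative when $\beta^2\ll n$. To reach all $\beta\ll n$, we let $m$ be the output on a random dataset. A small generalization error makes this output nearly optimal for the population objective. By Lemma~\ref{lem:info} it then carries little information about the data, which in turn bounds the generalization error. Solving the resulting inequality gives the exponent $2/3$.

\begin{theorem}[Generalization]\label{thm:gen}
With the split prior, every $\delta$-accurate solver satisfies
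\[
|\err|\le C\bigg(\frac{(\beta F^*_\D)^{1/3}}{n^{2/3}}+\frac\beta n+\frac{(\delta F^*_\D)^{1/4}+\sqrt\delta}{\sqrt n}\bigg).
\]
It suffices that the accuracy hold on average over $S$. The bound remains valid if $\err$ is measured with any other loss in $[0,1]$, such as the 0-1 loss.
\end{theorem}
\begin{proof}
Let $\mathcal I=\E\,I_{\sqrt s}(m_S\mid P)$ and $x=\sqrt{\mathcal I/(2n)}$. The chain rule in the proof of Lemma~\ref{lem:couple} shows that $\mathcal I\le\E\,\kl(Q_S\Vert P)<\infty$. A sample from $Q_S$ has the form $m_S+\sqrt sZ$. Apply \eqref{eq:xr} conditionally on $P$, followed by data processing and Jensen's inequality. This gives $|\err|\le x$ for every loss in $[0,1]$.

Let $\Delta=\E[F_\D(m_S)-\min F_\D]$. For each prior, $\E_S\min F_S\le\min F_\D$. Hence
\begin{equation}\label{eq:pop}
\Delta\le\E[F_\D(m_S)-F_S(m_S)]+\E[F_S(m_S)-\min F_S]\le\beta x+\delta .
\end{equation}
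Lemma~\ref{lem:info}, with the population loss and $\rho=\sqrt s\ge1/2$, gives $\mathcal I\le2\Delta/a+4aF^*_\D$ for all $0<a\le1/2$. If $\Delta=0$, this forces $\mathcal I=0$. If $0<\Delta\le F^*_\D$, the choice $a=\frac12\sqrt{\Delta/F^*_\D}$ gives $\mathcal I\le6\sqrt{\Delta F^*_\D}$. If $\Delta>F^*_\D$, Lemma~\ref{lem:cost} gives $\mathcal I\le\E F_\D(m_S)\le2F^*_\D+\Delta\le3\Delta$. Combining these cases with \eqref{eq:pop},
\[
2nx^2\le6\sqrt{\beta xF^*_\D}+3\beta x+6\sqrt{\delta F^*_\D}+3\delta .
\]
One of the four terms on the right is at least $nx^2/2$. Solving for $x$ in each case gives the four terms of the bound.
\end{proof}

Using $F^*_S,F^*_\D,\delta\le\beta\le n$ and \eqref{eq:replace}, we obtain the distribution-free form.

\begin{corollary}\label{cor:main}
With the split prior, every $\delta$-accurate solver satisfies
\[
|\err|\le C\min\bigg\{\frac{\beta^2}n+\sqrt{\delta\beta},\ \ \Big(\frac\beta n\Big)^{2/3}+\frac{(\delta\beta)^{1/4}}{\sqrt n}\bigg\}.
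\]
\end{corollary}

\subsection{Learned Variances}\label{sec:var}

In Bayesian neural networks, each weight usually has its own learned variance. For $R\ge4$, consider the family
\[
\mathcal Q_R=\Big\{Q_\theta=\bigotimes_{i=1}^d\N(m_i,s_i)\ :\ |m_i|\le R,\ \ 1/R\le s_i\le R\Big\},\qquad\theta_i=(m_i,s_i).
\]
A preset lower bound on the variances is also used by Wei and Khardon (2025).

\begin{theorem}\label{thm:var}
There is an explicit distribution over priors $P\in\mathcal Q_R$, depending only on $d,n,R$, with the following properties. Every prior mean is within $1/(4R)$ of $0$, and every prior variance is within $1/(4R)$ of $1$. With $M=(R\log(2dn))^C$, every $\delta$-accurate solver over $\mathcal Q_R$ satisfies, for all neighbors $S,\bar S$,
\begin{align*}
\E\,\tv(Q_S,Q_{\bar S})+\E\|\theta_S-\theta_{\bar S}\|&\le M\big(\beta^2/n+\sqrt{\delta\beta}\big),\\
|\err|&\le M\big((\beta/n)^{2/3}+(\delta\beta)^{1/4}/\sqrt n\big),\\
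\E F_S(Q_S)&\le\min_{Q\in\mathcal Q_R}\big\{\beta\loss(Q,S)+C\,\kl(Q\Vert\N(0,I))\big\}+\delta+1 .
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:var}. It randomizes the prior variances as well as the means. This breaks \eqref{eq:heat}, because mixing over variances changes the fourth moment. We restore the identity, up to a negligible error, by adding jumps to the means that cancel this change.

\subsection{Discussion: Comparison with Trajectory and PAC-Bayes Bounds}

Theorems~\ref{thm:stab} and~\ref{thm:var} control the quantity at the center of the analysis of Wei and Khardon (2025), the expected parameter difference. Their bound on it is $\frac1n\sum_t\alpha_t g_t\prod_{i>t}\eta_i$, with step sizes $\alpha_t$, expected gradient differences $g_t$ and expansion rates $\eta_i$. With a constant step size, this can grow exponentially in time. For an exact solver, Theorem~\ref{thm:stab} replaces the whole sum by $C\beta(1+F^*_S)$, so a good optimal objective value is itself a guarantee of stability. Their bound applies to runs that end far from the optimum. Ours applies to any optimizer, including Adam, that ends near it.

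For any solver, $\E\,\kl(Q_S\Vert P)\le\beta+\delta$, so PAC-Bayes analysis gives $O(\sqrt{\beta/n})$. The second bound of Corollary~\ref{cor:main} multiplies this rate by
\[
(\beta/n)^{1/6}+(\delta/\beta)^{1/4}.
\]
At the common choice $\beta=\sqrt n$, for example, the rate for an exact solver improves from $n^{-1/4}$ to $n^{-1/3}$.

\section{Lower Bounds}

A single construction shows that the preceding results are sharp. Write $\tilde\beta=\beta/\log\beta$.

\begin{theorem}\label{thm:lower}
Let $C\le\beta\le\min\{n,d\}$. Let $P=\bigotimes_i\N(\mu_i,\tau_i)$ have any data-independent law with $\tau_i\in[1/2,2]$. Let the variational family be either all Gaussians with the covariance of $P$, or $\mathcal Q_R$ with $R\ge\|\mu\|_\infty+16\sqrt{\log\beta}$ almost surely. Each bound below holds for some loss in $[0,1]$, together with some pair of neighbors or some data distribution.
\begin{enumerate}
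\item[(a)] Every exact solver has $\E\,\tv(Q_S,Q_{\bar S})\ge c\min\{1,\tilde\beta^2/n\}$ and $\err\ge c\min\{\tilde\beta^2/n,(\tilde\beta/n)^{2/3}\}$.
\item[(b)] If $\mu$ is deterministic, every exact solver has $\E\,\tv(Q_S,Q_{\bar S})\ge1/2$ and $\err\ge c\,(\tilde\beta/n)^{1/2}$.
\item[(c)] For $1\le\delta\le\beta$, some solver that is $\delta$-accurate on average over $S$ has $\err\ge c\,(\delta\beta/\log^2\beta)^{1/4}/\sqrt n$.
\end{enumerate}
\end{theorem}

As in classical lower bounds for non-convex classes (Lee et al., 1998), we create nearly tied optima and let the sample choose among them.

\begin{proof}
\emph{The loss.} Let $h=8\sqrt{\log\beta}$ and $k=\lfloor\beta/(2h^2)\rfloor$, so $k$ is of order $\tilde\beta$. For $i\le k$, cut the $i$th axis into cells at the boundary points $o_i+h\mathbb Z$. The offsets $o_i$ are chosen below. Let $\pi(w)\in\{0,1\}^k$ be the pattern with entries $\lfloor(w_i-o_i)/h\rfloor\bmod2$. An example is a function $z:\{0,1\}^k\to\{0,1\}$, and
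\[
\loss(w,z)=\frac1{4k}\sum_{i=1}^k\Big(1+\cos\frac{2\pi(w_i-o_i)}h\Big)+\frac12z(\pi(w)).
\]
Let $\D$ be uniform over all such functions. The last term then has population mean $1/4$ for every $w$.

\emph{The population optimum.} The objective $F_\D$ separates over coordinates. With $A=\beta/(2k)\ge h^2$, coordinate $i\le k$ minimizes
\[
\frac A2\Big(1+e^{-2\pi^2s_i/h^2}\cos\frac{2\pi(m_i-o_i)}h\Big)+\kl\big(\N(m_i,s_i)\Vert\N(\mu_i,\tau_i)\big).
\]
Taking $s_i=\tau_i$ and the cell center nearest to $\mu_i$ gives at most $2\pi^2A/h^2+h^2/4<A/2$. At a minimizer $Q^0$, the cosine is therefore negative, so $m_i$ is more than $h/4$ from every boundary. Both terms then increase with $s_i$ on $s_i\ge\tau_i$, so $s_i\le2$. Periodicity gives $|m_i-\mu_i|\le h/2$. By a union bound, $Q^0$ gives the pattern of its mean probability at least $1-2ke^{-h^2/64}\ge3/4$.

\emph{Reflections.} For $p\in[0,1]$, call $i$ \emph{$p$-close} if $\mu_i$ is within $ph/2$ of a boundary point $q_i$. Reflect $m_i$ in $q_i$. The resulting posterior is in the family and has the same population loss. Its dominant pattern has bit $i$ flipped and still has probability at least $3/4$. Its KL term is larger by
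\[
2(q_i-m_i)(q_i-\mu_i)/\tau_i\le2ph^2.
\]
For (b), take $o_i=\mu_i$, so all $k$ coordinates are $0$-close. For (a) and (c), take the offsets independent and uniform on $[0,h)$. The number of $p$-close coordinates is then $\mathrm{Bin}(k,p)$. It suffices to prove each bound on average over the offsets, since some fixed choice then attains it.

\emph{Instability.} Let $S$ consist of $n-1$ copies of the zero function and one copy of the parity function. In $\bar S$, replace parity by its complement. Put $\gamma=\beta/(2n)$, and let $g(Q)$ be the probability of an odd pattern. Up to additive constants, $F_S=F_\D+\gamma g$ and $F_{\bar S}=F_\D-\gamma g$. Adding the two optimality inequalities shows that, for all $Q',Q''$ in the family,
\[
g(Q_{\bar S})-g(Q_S)\ge g(Q'')-g(Q')-\gamma^{-1}\big(F_\D(Q')+F_\D(Q'')-2\min F_\D\big).
\]
The choice $Q'=Q''=Q^0$ shows that the left side is nonnegative. If some coordinate is $p$-close, take $Q^0$ and its reflection, in the appropriate order. The left side is then at least $1/2-2ph^2/\gamma$. For $p=0$ this gives the first claim of (b). For $p=\gamma/(8h^2)$ the bound is $1/4$, and it holds with probability at least $\frac12\min\{1,kp\}$. Since $kp\ge k^2/(8n)$, the first claim of (a) follows.

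\emph{Generalization error.} For a pattern $u$, let $Y_u=\frac1n\sum_j(\frac12-z_j(u))$. These variables are i.i.d.\ and centered, and
\[
F_\D(Q)-F_S(Q)=\frac\beta2\sum_uQ(\pi(w)=u)\,Y_u .
\]
Suppose that $b\ge1$ coordinates are $p$-close. Reflecting their subsets gives $2^b$ posteriors, whose dominant patterns form a subcube. Let $\widehat Q$ be the one whose dominant pattern $u^*$ has the largest $Y_u$, with ties broken uniformly. The standard bound on a maximum of independent binomials gives $y:=\E Y_{u^*}\ge4c_1\sqrt{b/n}$ for $1\le b\le n$, with an absolute constant $0<c_1\le1$.

By symmetry, the conditional mean of $Y_u$ given $u^*$ is $y$ at $u^*$, is $-y/(2^b-1)\ge-y$ elsewhere in the subcube, and is zero outside it. Since $\widehat Q$ gives $u^*$ probability at least $3/4$,
\begin{equation}\label{eq:gain}
\E[F_\D(\widehat Q)-F_S(\widehat Q)]\ge c_1\beta\sqrt{b/n},
\qquad F_\D(\widehat Q)\le\min F_\D+2bph^2 .
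\end{equation}
An exact solver satisfies
\begin{equation}\label{eq:exact}
\beta\,\err\ge\E[\min F_\D-\min F_S].
\end{equation}
Given the prior and the offsets, the conditional expectation on the right is always nonnegative. By \eqref{eq:gain}, it is at least $c_1\beta\sqrt{b/n}-2bph^2$ whenever $b$ coordinates are $p$-close. Taking $p=0$ and $b=k$ proves (b).

For $0<x\le k/2$, set $p=2x/k$ and $b=\lceil x\rceil$. Then $\Pr(\mathrm{Bin}(k,p)\ge b)\ge\frac12\min\{1,x\}$. For $x\ge1$ this holds because a binomial median is at least the integer part of the mean. For $x<1$ it follows from $1-e^{-2x}\ge x/2$.

For (a), put $X=c_1k^2/(6\sqrt n)$ and $x=\min\{X,X^{2/3}\}$, which is at most $k/2$. We have $x\sqrt b\le\sqrt2X$ and $h^2\le\beta/(2k)$, so $2bph^2\le\frac12c_1\beta\sqrt{b/n}$. Therefore
\[
\err\ge\frac{c_1}4\min\{1,x\}\sqrt{\frac bn}
\ge\frac{c_1\min\{X,X^{1/3}\}}{4\sqrt n}
\ge c\min\Big\{\frac{k^2}n,\Big(\frac kn\Big)^{2/3}\Big\}.
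\]

For (c), take $x=\sqrt{\delta k}/(4h)\in[1,k/2]$, so that $2bph^2\le\delta$. Consider the solver that returns $\widehat Q$ when $b$ coordinates are $p$-close, and $Q^0$ otherwise. By \eqref{eq:gain}, for some fixed offsets its generalization error $G$ is at least $\frac12c_1\sqrt{x/n}$, which has the claimed order. Its average optimization error is at most $\delta-\beta G+\E[\min F_\D-\min F_S]$. If this is at most $\delta$, we are done. Otherwise, \eqref{eq:exact} shows that an exact solver has $\err\ge G$.
\end{proof}

\section{Conclusion and Future Work}

Gaussian VI with a deterministic prior does not inherit the stability of the Gibbs posterior. Randomizing the prior restores stability at the price of one extra factor of $\beta$, and lowers the worst-case generalization error from $\sqrt{\beta/n}$ to $\min\{\beta^2/n,(\beta/n)^{2/3}\}$, up to logarithmic factors.

The results have limits. They assume that the optimizer comes close to the global optimum, and we do not prove that SGD or Adam does so. Theorem~\ref{thm:lower}(c) shows that no optimizer-independent bound can ignore this issue. The bounds concern the gap between test and training loss, rather than the excess risk, and they require a bounded loss. They also require tempering: at $\beta=n$, Theorem~\ref{thm:lower}(a) gives a generalization error of at least $c(\log n)^{-2/3}$. Explaining the untempered ELBO therefore needs assumptions on the model or the data. Natural next steps are to remove the factor $M$ from Theorem~\ref{thm:var} and to find the corresponding rates for direct loss minimization.

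\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

N. Agarwal, A. Gonen, and E. Hazan. Learning in non-convex games with an optimization oracle. \emph{COLT}, 2019.

G. Aishwarya and D. Li. The Kneser--Poulsen phenomena for entropy. arXiv:2409.03664, 2024.

P. Alquier, J. Ridgway, and N. Chopin. On the properties of variational approximations of Gibbs posteriors. \emph{JMLR}, 17, 2016.

A. Banerjee, T. Chen, X. Li, and Y. Zhou. Stability based generalization bounds for exponential family Langevin dynamics. \emph{ICML}, 2022.

O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.

O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes, 2007.

M. Charikar, C. Pabbaraju, and A. Tewari. From non-convex to strongly convex: Curvature-adaptive FTPL for online optimization. arXiv:2606.02948, 2026.

K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 12, 2011.

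B.-E. Ch\'erief-Abdellatif, P. Alquier, and M. E. Khan. A generalization bound for online variational inference. \emph{ACML}, 2019.

G. K. Dziugaite and D. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. \emph{UAI}, 2017.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.

I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. \emph{NeurIPS}, 2025.

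A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.}, 71, 2005.

W. S. Lee, P. Bartlett, and R. Williamson. The importance of convexity in learning with squared loss. \emph{IEEE Trans. Inform. Theory}, 44, 1998.

J. Li, X. Luo, and M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. \emph{ICLR}, 2020.

A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19, 2008.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

K. Pitas. Dissecting non-vacuous generalization bounds based on the mean-field approximation. \emph{ICML}, 2020.

A. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. \emph{ALT}, 2020.

M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

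Y. Wei and R. Khardon. Stability-based generalization bounds for variational inference. arXiv:2502.12353, 2025.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\par}

\appendix
\section{Omitted Proofs: Learned Variances}\label{app:var}

Let $\Lambda=C_0\log(Rdn)$, where $C_0$ is a large absolute constant chosen last. The letter $M$ denotes a quantity bounded by $(R\Lambda)^C$, which may change from line to line. Such a quantity has the form required in Theorem~\ref{thm:var}. We call a quantity \emph{negligible} if it is at most $(Rdn\Lambda)^Ce^{-\Lambda/8}$, with $C$ independent of $C_0$. For large $C_0$, each negligible error below is at most $n^{-2}$.

We use one further published result, the entropic Kneser--Poulsen theorem (Aishwarya and Li, 2024, Theorem 1.7). It says that a $1$-Lipschitz map $T$ of Euclidean space to itself cannot make the differential entropy of $T(V)+\rho Z$ exceed that of $V+\rho Z$. Equivalently,
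\begin{equation}\label{eq:kp}
I_\rho(T(V))\le I_\rho(V).
\end{equation}

\subsection{The Prior}

Let $\phi$ be the standard normal density, and let $H_4(x)=(x^2-3)^2-6$ be the fourth Hermite polynomial. Set
\[
\sqrt\eta=\frac1{16R\Lambda^{3/2}},\qquad
\kappa=\frac{\sqrt8\,\eta}\Lambda,\qquad
\nu(x)=\big(1-\Lambda^{-2}H_4(x)\big)_+\phi(x).
\]
Independently for each $i\le d$, define a process in $\R^2$ by $X_i(t)=\kappa B_i(t)+J_i(t)$. Here $B_i$ is a standard Brownian motion. The independent process $J_i$ starts at zero, has drift $(0,-\kappa^2)$, and makes jumps $(\sqrt\eta\,x,-\eta)$ with Poisson intensity $\nu(x)\,dx$. For $A\subseteq\{1,\dots,d\}$, let $X_A$ be $X$ with the blocks outside $A$ set to zero.

Let $\lambda^0=((0,1),\dots,(0,1))$. Draw $t$ uniformly from $[0,1/2]$, and put $\lambda=\lambda^0+X(t)$, with blocks $\lambda_i=(\mu_i,\tau_i)$. Call $\lambda$ \emph{good} if $\|\lambda-\lambda^0\|_\infty\le1/(4R)$. The prior is $Q_\lambda$ if $\lambda$ is good, and $\N(0,I)$ otherwise. Write $\omega=(t,\lambda)$.

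For $L:\R^d\to[0,1]$, let $f(\theta)=\E_{Q_\theta}L$ when all variances in $\theta$ are positive, and let $f(\theta)=0$ otherwise. We call $\theta$ \emph{feasible} if $Q_\theta\in\mathcal Q_R$.

\begin{lemma}\label{lem:levy}
The following hold for $0\le t\le1$.
\begin{enumerate}
\item[(i)] $\Pr\big(\sup_{u\le1}\|X(u)\|_\infty>1/(4R)\big)\le Cde^{-\Lambda/4}$.
\item[(ii)] $\|\E X_i(t)\|\le t$, $\ \E\|X_i(t)\|^2\le t$, and $\E\|X_i(t)\|^4\le1$.
\item[(iii)] $|\E f(\theta+X_A(t))-f(\theta)|\le Cde^{-\Lambda/4}$ for every feasible $\theta$ and every $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\nu\le2\phi$, and $\nu(x)=0$ when $x^2>2\Lambda$. Except with probability $Ce^{-\Lambda/4}$, a block makes at most $\Lambda$ jumps by time $1$, and both of its Brownian coordinates stay within $\sqrt\Lambda$. Then $J_i$ and $\kappa B_i$ each stay within $1/(8R)$ in every coordinate. This proves (i). Part (ii) follows from the moment formulas for Brownian and compound Poisson processes, since the jump rate is at most $2$, and $\kappa$ and all jump sizes are at most $1/(16\Lambda)$.

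For (iii), regard $f$ as a function of one block $(m,s)$. It satisfies the heat equation $\partial_sf=\frac12\partial_m^2f$. The continuous part of the generator therefore gives
\[
\frac{\kappa^2}2(\partial_m^2+\partial_s^2)f-\kappa^2\partial_sf
=\frac{\kappa^2}8\partial_m^4f=\frac{\eta^2}{\Lambda^2}\partial_m^4f .
\]
For $s>\eta$, equation \eqref{eq:heat} and four Gaussian integrations by parts give
\[
\int\big[f(m+\sqrt\eta\,x,s-\eta)-f(m,s)\big]\big(1-\Lambda^{-2}H_4(x)\big)\phi(x)\,dx
=-\frac{\eta^2}{\Lambda^2}\partial_m^4f .
\]
These two terms cancel. The signed weight in the integral differs from $\nu$ only on $x^2>\Lambda$, by total mass at most $Ce^{-\Lambda/4}$. Since $0\le f\le1$, the generator of $X_A$ applied to $f$ is at most $Cde^{-\Lambda/4}$ in absolute value.

Stop the process when $\|X\|_\infty$ first exceeds $1/(4R)$. Up to and including that time, all variances in $\theta+X_A$ are at least $1/(2R)$. In that region $f$ is smooth with bounded derivatives. Dynkin's formula and (i) now give (iii).
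\end{proof}

\subsection{The Information Bound}

\begin{lemma}\label{lem:info2}
Fix $L:\R^d\to[0,1]$. Let $\theta$ be feasible and jointly distributed with $\omega$, and put $\Delta=\E[F_L(Q_\theta)-\min F_L]$. For $0<a\le1/2$ and any measurable $\rho=\rho(\omega)\ge a$,
\[
\E\big[\mathbf 1_{\{\lambda\text{ good}\}}\,\rho\,I_\rho(\theta\mid\omega)\big]\le M\Big(\frac{\Delta+n^{-2}}a+a\beta\Big).
\]
\end{lemma}
\begin{proof}
Condition on $\omega$ with $\lambda$ good. The KL term is $K=\sum_iK_i$, where
\[
K_i=k(\theta_i,\lambda_i)=\frac{(m_i-\mu_i)^2+s_i}{2\tau_i}-\frac12+\frac12\log\frac{\tau_i}{s_i}.
\]
Its negative gradient in $\lambda$ has blocks
\[
y_i=y(\theta_i,\lambda_i)=\Big(\frac{m_i-\mu_i}{\tau_i},\ \frac{(m_i-\mu_i)^2+s_i-\tau_i}{2\tau_i^2}\Big).
\]

\emph{Step 1: from $\theta$ to $y$.} We have $m_i=\mu_i+\tau_iy_{i1}$ and $s_i=\tau_i+2\tau_i^2y_{i2}-\tau_i^2y_{i1}^2$, with $|y_{i1}|\le2R$. Extend this map to $\R^{2d}$ by clipping each $y_{i1}$ to $[-2R,2R]$. Then $\theta$ is an $R_0$-Lipschitz function of $y$, where $R_0=CR$. With $\rho'=\rho/R_0$, inequality \eqref{eq:kp} gives $I_\rho(\theta\mid\omega)\le I_{\rho'}(y\mid\omega)$. Apply Lemma~\ref{lem:couple} to $y$ and $\rho'$, and put $D=Z-\xi$. Expanding the square yields
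\begin{equation}\label{eq:descent}
\E\langle y,D\rangle\le-\rho'I_\rho(\theta\mid\omega)-\tfrac12\rho'\,\E\|D\|^2 .
\end{equation}

\emph{Step 2: moving the posterior with the prior.} Let $A=\{i:\|\theta_i-\lambda_i\|_\infty\le1/4\}$. For $x\in\R^2$ with $\|x\|_\infty\le1/(4R)$, put $\theta_i^x=\theta_i+x$ if $i\in A$, and $\theta_i^x=\theta_i$ otherwise. This block is feasible. With $M_0=CR^2$, there are vectors $g_i$, independent of $x$, such that $\|g_i\|\le M_0K_i$ and
\begin{equation}\label{eq:taylor}
\begin{aligned}
k(\theta_i^x,\lambda_i+x)&\le K_i+\langle g_i,x\rangle+M_0K_i\|x\|^2,\\
\|y(\theta_i^x,\lambda_i+x)-y_i\|^2&\le M_0K_i\|x\|^2 .
\end{aligned}
\end{equation}
For $i\notin A$, this holds because $K_i\ge c$, while the first two derivatives of $k$ in $\lambda_i$ are $O(R^2)$. For $i\in A$, the displacement $v=\theta_i-\lambda_i$ is unchanged. In terms of $v$ and the prior variance $\tau\in[7/8,9/8]$,
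\[
k=\frac{v_1^2}{2\tau}+\frac12\Big(\frac{v_2}\tau-\log\Big(1+\frac{v_2}\tau\Big)\Big),\qquad
y=\Big(\frac{v_1}\tau,\frac{v_1^2+v_2}{2\tau^2}\Big).
\]
Here $c\|v\|^2\le k\le C\|v\|^2$. The first two $\tau$-derivatives of $k$ are $O(\|v\|^2)$, and the $\tau$-derivative of $y$ is $O(\|v\|)$. This proves \eqref{eq:taylor}.

\emph{Step 3: the coupled move.} Let $\alpha=a/(4M_0R_0)$. Draw $J$ with the law of $J(\alpha^2)$, independently of $(\theta,Z,\xi)$, and put
\[
X=\kappa\alpha Z+J,\qquad X'=\kappa\alpha\xi+J=X-\kappa\alpha D .
\]
Both have the law of $X(\alpha^2)$, and $X$ is independent of $\theta$. We use $\theta+X_A$ as a candidate for the prior parameter $\lambda+X'$.

Let $G$ be the event that $\|X\|_\infty\le1/(4R)$ and $\lambda+X'$ is good. On $G$, expand the KL term to second order from $\lambda+X$ to $\lambda+X'$. Its Hessian along this segment has norm at most $M_0$. Apply \eqref{eq:taylor}, and bound the cross term with $uv\le(u^2+v^2)/2$. We obtain $\kl(Q_{\theta+X_A}\Vert Q_{\lambda+X'})\le\Gamma$, where
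\[
\Gamma=K+\sum_i\big(\langle g_i,X_i\rangle+2M_0K_i\|X_i\|^2\big)+\kappa\alpha\langle y,D\rangle+2M_0\kappa^2\alpha^2\|D\|^2 .
\]
We define $\Gamma$ by this formula off $G$ as well. Since $4M_0\kappa\alpha\le\rho'$, inequality \eqref{eq:descent} and Lemma~\ref{lem:levy}(ii) give
\[
\E\Gamma\le(1+3M_0\alpha^2)\,\E K-\kappa\alpha\rho'I_\rho(\theta\mid\omega).
\]

Let $\varphi(\lambda)\in[0,\beta]$ be the value of $\min F_L$ for the prior associated with $\lambda$. Then
\[
\varphi(\lambda+X')\le\beta f(\theta+X_A)+\Gamma+\mathbf 1_{G^c}(\beta+|\Gamma|).
\]
By Lemma~\ref{lem:levy}(iii), applied conditionally on $\theta$, the first term has mean $\beta\,\E f(\theta)$ up to a negligible error. We also have $\E\Gamma^2\le(Rd)^C$, using the fourth moments of $X$, $Z$ and $\xi$. By Cauchy--Schwarz and Lemma~\ref{lem:levy}(i), the last term is negligible after averaging over $\omega$.

\emph{Step 4: telescoping.} Let $U(t)=\E\,\varphi(\lambda^0+X(t))\in[0,\beta]$. Given $t$, the vector $\lambda+X'$ has the law of $\lambda^0+X(t+\alpha^2)$. When $\lambda$ is not good, take $X'$ to be an independent increment and use $\varphi\le\beta$; this adds a negligible error. Average over $\omega$ and use $\E K\le\beta+\Delta$:
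\[
\frac{\kappa\alpha}{R_0}\,\E\big[\mathbf 1_{\{\lambda\text{ good}\}}\,\rho\,I_\rho(\theta\mid\omega)\big]
\le\Delta+3M_0\alpha^2(\beta+\Delta)+2\int_0^{1/2}\big(U(t)-U(t+\alpha^2)\big)\,dt+n^{-2}.
\]
The integral is at most $\alpha^2\beta$. Dividing by $\kappa\alpha/R_0$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

\emph{Stability.} For feasible parameters, $\kl(Q_\theta\Vert Q_{\theta'})\le R^2\|\theta-\theta'\|^2/2$, so $\tv(Q_\theta,Q_{\theta'})\le R\|\theta-\theta'\|$. It suffices to bound $\E r$, where $r=\|\theta_S-\theta_{\bar S}\|$. Choose between the two outputs by a fair coin, as in Theorem~\ref{thm:stab}. Inequality \eqref{eq:coin} becomes $\Delta\le\delta+\frac{R\beta}{2n}\E r$, and \eqref{eq:fano} is unchanged. Since $r\le3R\sqrt d$, the event that $\lambda$ is not good contributes negligibly. Lemma~\ref{lem:info2} gives
\[
\E r\le2a+n^{-2}+8M\Big(\frac{\delta+n^{-2}}a+a\beta\Big)+\frac{4MR\beta}{na}\E r .
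\]
Take $a=8MR\beta/n+\sqrt{\delta/\beta}$. If $a\le1/2$, this yields $\E r\le CMa\beta$, as required. If $a>1/2$, note that the squared distance from a feasible parameter to the prior's parameter is at most $CR\,\kl(Q_\theta\Vert P)$. As the expected KL term is at most $2\beta$, we get $\E r\le C\sqrt{R\beta}\le CRa\beta$, which again suffices.

\emph{Generalization.} Let $f_z$ be the function $f$ for $L=\loss(\cdot,z)$. Define a loss on $\R^{2d}$ by $\tilde\loss(\vartheta,z)=\E f_z(\vartheta+J(1))\in[0,1]$. Lemma~\ref{lem:levy}(iii) shows that $\E_Z\tilde\loss(\theta+\kappa Z,z)$ differs negligibly from $f_z(\theta)$, uniformly in $z$ and feasible $\theta$. Put
\[
\mathcal I=\E\big[\mathbf 1_{\{\lambda\text{ good}\}}I_\kappa(\theta_S\mid\omega)\big],\qquad x=\sqrt{\mathcal I/(2n)}.
\]
Applying \eqref{eq:xr} to $\theta_S+\kappa Z$ and $\tilde\loss$, conditionally on $\omega$, gives $|\err|\le x+n^{-2}$. As in \eqref{eq:pop}, the population excess satisfies $\Delta\le\delta+\beta|\err|\le2\beta$. Use Lemma~\ref{lem:info2} with $\rho=\kappa$ and $a=\kappa\sqrt{(\Delta+n^{-2})/(3\beta)}\le\kappa$. Since $1/\kappa\le M$,
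\[
2nx^2\le M\sqrt{\beta(\Delta+n^{-2})}\le M\big(\sqrt{\delta\beta}+\beta\sqrt x+\beta/n\big).
\]
Solving for $x$ gives the second claim, because $\sqrt\beta/n\le(\beta/n)^{2/3}$.

\emph{Cost of randomization.} Fix a feasible $\theta$, and define $A$ as in Step 2 with $\lambda^0$ in place of $\lambda$. When $\lambda=\lambda^0+X(t)$ is good, the candidate $\theta+X_A(t)$ is feasible. Its KL term in block $i$ is at most $C\,k(\theta_i,\lambda^0_i)$. For $i\in A$, both quantities are comparable to $\|\theta_i-\lambda_i^0\|^2$. For $i\notin A$, the first is at most $C(1+m_i^2+s_i+|\log s_i|)$, and the second is at least $c$ times the same expression. Lemma~\ref{lem:levy}(i) and (iii) now give
\[
\E\min F_S\le\beta\,\loss(Q_\theta,S)+C\,\kl(Q_\theta\Vert\N(0,I))+1 .
\]
Adding the optimization error $\delta$ proves the third claim.\qed

\end{document}
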